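# The Exact Scope of the Markov Lemma for Abstract Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jeon's typical sets on standard Borel alphabets are specified by finitely many integrable test functions. The Markov lemma of that theory concerns all encoders dominated by a memoryless kernel up to a small exponential factor. It was proved for log-exponential test functions, and the general case was left open. We show that it holds for a test function if and only if the function is integrable under every coupling of the two given pair distributions that has finite conditional mutual information. Otherwise, some dominated encoders fail with probability tending to one, whichever typicality criteria are imposed on the pairs. The optimal exponent is found for every integrable test function, at all but at most two tolerances. A second characterization is proved for two separated encoders, a memoryless source and a nonnegative test function, where an arbitrarily small failure probability is required. For a trivial source, it replaces mutual information by Wyner's common information, and the resulting class of test functions can be strictly larger.

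## I. Introduction

The Markov lemma of Berger [2] and Tung [3] carries typicality arguments from one terminal to several. For a Markov chain $\mathbf y-\mathbf x-\mathbf z$, it infers typicality of $(\mathbf x^n,\mathbf y^n,\mathbf z^n)$ from typicality of $(\mathbf x^n,\mathbf y^n)$ and $(\mathbf x^n,\mathbf z^n)$. In the form used for coding [4, Lemma 12.1], $\mathbf z^n$ need not be generated letter by letter. It suffices that its conditional law be at most $e^{nr}$ times the memoryless one, with $r$ small.

Several extensions to infinite alphabets are known. Oohama [5] treated Gaussian sources. Ho [6] and Piantanida, Rey Vega and Hero [7] gave sufficient conditions on countable alphabets. Mitran [8] and Raginsky [9] developed typicality on general spaces using bounded test functions. Jeon [1] allowed arbitrary integrable test functions and obtained the conditional typicality, packing and covering lemmas for all of them. The Markov lemma was the exception. It was proved under a conditional exponential moment assumption [1, Corollary VI.4], and its validity without that assumption was left open. We know of no earlier necessary condition.

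This paper determines how far that lemma can be extended on standard Borel alphabets. For an integrable test function $g$, let $\Gamma_g(r)$ be the largest change in the mean of $g$ that is possible when the laws of $(\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf z)$ are kept and $I(\mathbf y;\mathbf z|\mathbf x)\le r$. The results are as follows.

1. For encoders dominated with factor $e^{nr}$, the critical tolerance is exactly $\Gamma_g(r)$. Above it, suitable criteria make failure exponentially unlikely. Below it, some encoders fail with probability tending to one under all criteria (Theorem IV.1).
2. The lemma holds for $g$ if and only if $g$ is integrable under every such coupling with $I(\mathbf y;\mathbf z|\mathbf x)<\infty$ (Theorem IV.3). It holds for all integrable $g$ if and only if, given $\mathbf x$, one of $\mathbf y,\mathbf z$ is carried by atoms whose masses are uniformly bounded below (Corollary IV.6).
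3. For two separated encoders of a memoryless source and $g\ge0$, a lemma with arbitrarily small failure probability holds if and only if $g$ is integrable under the couplings generated by a common variable of finite information (Theorem V.2).

Neither smoothness nor Gaussianity prevents failure. For independent standard Gaussian variables, $e^{\theta yz}$ is integrable for $0<\theta<1$, but each lemma holds for it only when $\theta<1/2$. These negative results concern lemmas about all dominated encoders. They do not contradict coding theorems proved with specially chosen encoders, as in [10], [11].

The function $\Gamma_g$ is a conditional form of information-constrained optimal transport [12]. For bounded continuous $g$, its appearance is expected from large deviations for random permutations [13]. When no marginal is constrained, the role of exponential moments is classical [14]. Our main tool is a duality in the tradition of Kellerer [15]. Entropic transport duality is known for integrable costs with an integrable separable lower bound [16], [17]. We need a conditional version without that bound. Its proof borrows the use of convex combinations and of partial transports from [18], [19].

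Section II fixes the definitions, and Section III proves two properties of couplings. Sections IV and V treat one encoder and two encoders, respectively. Section VI gives Gaussian examples. Standard tools are stated in the Appendix.

## II. Definitions

We follow the notation of [1], except that logarithms are natural. All alphabets are standard Borel spaces. The probability measures on $X$ form the set $\Delta(X)$, and the probability kernels from $X$ to $Y$ form $\mathcal K(X;Y)$. Throughout, we fix $\mu\in\Delta(X)$, $\kappa\in\mathcal K(X;Y)$ and $\lambda\in\mathcal K(X;Z)$. The pair distributions are $\mu\kappa$ and $\mu\lambda$, and
$$P:=\mu(\kappa\times\lambda)$$
is the law of the Markov chain. A function of some of the variables is also regarded as a function of all of them. Test functions are real-valued; an integrable function is set to zero where it is infinite.

**Definition II.1** (Typical sets [1]). For a probability measure $\nu$, a *$\nu$-typicality criterion* $\mathcal U=(\mathscr F;\epsilon;N)$ consists of a finite set $\mathscr F$ of $\nu$-integrable functions, a tolerance $\epsilon>0$ and a $\nu$-null set $N$. The set $\mathcal T^{(n)}_{\mathcal U}(\nu)$ consists of the sequences $w^n$ that have no entry in $N$ and satisfy
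$$\Big|\frac1n\sum_{i=1}^nf(w_i)-\int f\,d\nu\Big|\le\epsilon\qquad(f\in\mathscr F).$$

Sections of typical sets are written as in $\mathcal T^{(n)}_{\mathcal S}(\mu\lambda|x^n)$. We write $\mathcal U'\le\mathcal U$ if $\mathcal U'$ contains the test functions and the null set of $\mathcal U$ and has no larger tolerance. Any two criteria have a greatest lower bound $\mathcal U\wedge\mathcal U'$. The letters $\mathcal U,\mathcal V,\mathcal S,\mathcal W$ denote criteria for $\mu,\mu\kappa,\mu\lambda,P$, respectively.

**Definition II.2** (Dominated encoders). A kernel $\lambda^{(n)}\in\mathcal K(X^n;Z^n)$ is an *$r$-dominated encoder* if $\lambda^{(n)}(\cdot|x^n)\le e^{nr}\lambda^n(\cdot|x^n)$ for all $x^n$.

A family of kernels $\lambda^{(n)}_{\mathcal S}$, indexed by $n$ and $\mathcal S$, is a *dominated family* if the following holds. For every $r>0$ there is $\mathcal S_0$ such that each $\mathcal S\le\mathcal S_0$ admits $\mathcal U$ with
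$$\lambda^{(n)}_{\mathcal S}(E|x^n)\le e^{nr}\lambda^n(E|x^n)$$
for all large $n$, all $x^n\in\mathcal T^{(n)}_{\mathcal U}(\mu)$ and all measurable $E\subseteq\mathcal T^{(n)}_{\mathcal S}(\mu\lambda|x^n)$.

The *failure set* and the *failure probability* are
$$\mathcal E(x^n,y^n):=\mathcal T^{(n)}_{\mathcal S}(\mu\lambda|x^n)\setminus\mathcal T^{(n)}_{\mathcal W}(P|x^n,y^n),$$
$$P_e(\lambda^{(n)};\mathcal V,\mathcal S,\mathcal W):=\sup_{(x^n,y^n)\in\mathcal T^{(n)}_{\mathcal V}(\mu\kappa)}\lambda^{(n)}\big(\mathcal E(x^n,y^n)\,\big|\,x^n\big).$$

**Definition II.3** (Validity of the Markov lemma). *The Markov lemma holds for $\mathcal W$* if, for every dominated family, there are $\mathcal S_0$ and $c>0$ such that each $\mathcal S\le\mathcal S_0$ admits $\mathcal V$ with $P_e(\lambda^{(n)}_{\mathcal S};\mathcal V,\mathcal S,\mathcal W)\le e^{-cn}$ for all large $n$.

This is the statement of [1, Theorem VI.1] without its boundedness hypothesis. The failure set for several test functions is the union of their individual failure sets. We therefore consider only $\mathcal W=(g;\epsilon;K)$.

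**Definition II.4** (Couplings). For measurable $\rho\ge0$ on $X\times Y\times Z$, put
$$\rho_{XY}:=\int\rho\,d\lambda(z|x),\qquad\rho_{XZ}:=\int\rho\,d\kappa(y|x),\qquad\rho_X:=\int\rho_{XY}\,d\kappa(y|x).$$
We call $\rho$ a *coupling* if $\rho_{XY}=\rho_{XZ}=1$ a.e., and a *subcoupling* if both are at most $1$ a.e. With the nonnegative convex function $\varphi(s):=s\log s-s+1$, put
$$I(\rho):=\int\varphi(\rho)\,dP.$$
For $g\in\mathscr L^1(P)$ and $r\ge0$, define
$$\Gamma_g(r):=\sup\Big\{\Big|\int g(\rho-1)\,dP\Big|:\ \rho\text{ a coupling},\ I(\rho)\le r,\ g\rho\in\mathscr L^1(P)\Big\}.$$

For a coupling, $I(\rho)$ equals $I(\mathbf y;\mathbf z|\mathbf x)$ under the law $\rho P$. Every law with marginals $\mu\kappa,\mu\lambda$ and finite conditional mutual information has this form.

## III. Basic Properties of Couplings

**Lemma III.1** (Completion lemma). *Let $t\in(0,1)$. Each subcoupling $\rho$ has an associated function $\tau$, with $0\le\tau\le t^{-2}$, such that*
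$$\rho^{[t]}:=(1-t)\rho+t\tau$$
*is a coupling. If subcouplings $\rho_k$ satisfy $\int\rho_k\,dP\to1$, then their associated functions satisfy $I(\tau_k)\to0$ and $\int f\tau_k\,dP\to\int f\,dP$ for every $f\in\mathscr L^1(P)$.*

*Proof:* Put
$$\tau:=\frac{\big(1-(1-t)\rho_{XY}\big)\big(1-(1-t)\rho_{XZ}\big)}{t\,\big(1-(1-t)\rho_X\big)}.$$
Each bracket lies in $[t,1]$ a.e., which gives the bounds. The integral of $t\tau$ over $z$ is $1-(1-t)\rho_{XY}$, and its integral over $y$ is $1-(1-t)\rho_{XZ}$. Hence $\rho^{[t]}$ is a coupling.

If $\int\rho_k\,dP\to1$, the three marginal densities of $\rho_k$ tend to $1$ in $L^1$. Thus $\tau_k\to1$ in probability, and dominated convergence applies. ∎

By convexity, $I(\rho^{[t]})\le(1-t)I(\rho)+tI(\tau)$. Since $\varphi\le3$ on $[0,4]$, we have in particular
$$\rho/2\le\rho^{[1/2]}\le\rho/2+2,\qquad I(\rho^{[1/2]})\le I(\rho)/2+2.\tag{1}$$

The next lemma will supply the test functions for the two pairs. Write $J_f(\rho):=\int f\rho\,dP-I(\rho)$.

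**Lemma III.2** (Duality lemma). *Let $f\in\mathscr L^1(P)$, and suppose that $J_f(\rho)\le\Lambda<\infty$ for all bounded couplings $\rho$. For every $\eta>0$ there are $a\in\mathscr L^1(\mu\kappa)$ and $b\in\mathscr L^1(\mu\lambda)$ with*
$$\int\big(a+b+e^{f-a-b}-1\big)\,dP\le\Lambda+\eta.$$

*Proof:* For $L\in\mathbb Z^+$ and $u\in L^1(P)$, define
$$\Psi_L(u):=\inf_{a,b\ge-L}\int\big(a+b+e^{u-a-b}-1\big)\,dP,$$
where $a\in\mathscr L^1(\mu\kappa)$ and $b\in\mathscr L^1(\mu\lambda)$. The integrand is jointly convex in $(u,a,b)$ and at least $-2L-1$. Also $\Psi_L(0)\le0$. So $\Psi_L$ is convex and proper.

To prove lower semicontinuity, let $u_k\to u$ in $L^1$ with $\Psi_L(u_k)\le c$. Choose $a_k,b_k$ giving a value at most $c+1/k$. These functions are bounded in $L^1$. Pass to a subsequence along which $u_k\to u$ a.e. and, by Komlós' theorem, the Cesàro means of $a_k$ and $b_k$ converge a.e. to integrable functions $a,b\ge-L$. Convexity and Fatou's lemma give $\Psi_L(u)\le c$.

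Substituting $h=u-a-b$, the conjugate of $\Psi_L$ at $\rho\in L^\infty(P)$ is
$$\sup_h\int(\rho h-e^h+1)\,dP+\sup_{a\ge-L}\int a(\rho_{XY}-1)\,dP+\sup_{b\ge-L}\int b(\rho_{XZ}-1)\,dP.$$
This equals $I(\rho)+2L(1-\int\rho\,dP)$ if $\rho$ is a subcoupling, and $+\infty$ otherwise. The Fenchel–Moreau theorem yields
$$\Psi_L(f)=\sup\Big\{J_f(\rho)-2L\Big(1-\int\rho\,dP\Big):\rho\text{ a bounded subcoupling}\Big\}.\tag{2}$$

For each bounded subcoupling, Lemma III.1 and concavity give
$$\Lambda\ge J_f(\rho^{[t]})\ge(1-t)J_f(\rho)+tJ_f(\tau).\tag{3}$$
Taking $t=1/2$ shows that $J_f(\rho)\le2\Lambda+4\|f\|_1+3$.

Let $\rho_L$ come within $1/L$ of the supremum in (2). That supremum is at least $J_f(1)=\int f\,dP$, so the bound on $J_f$ forces $\int\rho_L\,dP\to1$. Moreover, $J_f(\rho_L)\ge\Psi_L(f)-1/L$. Thus (3) and Lemma III.1 give
$$\Lambda\ge(1-t)\limsup_{L\to\infty}\Psi_L(f)+t\int f\,dP.$$
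Letting $t\to0$ gives $\limsup_L\Psi_L(f)\le\Lambda$, as required. ∎

## IV. Markov Lemma

We first fix the domination exponent and locate the critical tolerance.

**Theorem IV.1** (Threshold theorem). *Let $g\in\mathscr L^1(P)$, $\mathcal W=(g;\epsilon;K)$ and $r>0$.*

1. *If $\Gamma_g(r)<\epsilon$, there are $\mathcal V,\mathcal S$ and $c>0$ such that*
$$P_e(\lambda^n;\mathcal V,\mathcal S,\mathcal W)\le2e^{-n(r+c)}$$
*for all $n$. Hence every $r$-dominated encoder has failure probability at most $2e^{-cn}$.*
2. *If $\Gamma_g(r)>\epsilon$, there are $r$-dominated encoders $\lambda^{(n)}$ such that, for all $\mathcal V$ and $\mathcal S$,*
$$\lim_{n\to\infty}P_e(\lambda^{(n)};\mathcal V,\mathcal S,\mathcal W)=1.$$

The first bound would apply even to an encoder that observes $y^n$, whereas the encoders of the second part observe only $x^n$. Thus *hiding $y^n$ from the encoder does not change the threshold*.

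*Proof:* We may assume that $\int g\,dP=0$.

1\) For $s\ge0$, let $G(s)$ be the supremum of $\int g\rho\,dP$ over bounded couplings with $I(\rho)\le s$. This function is nondecreasing and concave, with $G(0)=0$ and $G(r)<\epsilon$. Hence it is finite everywhere.

Let $m\ge0$ be a supergradient of $G$ at $r$. Choose $\theta>0$ with $1/\theta>m$ and
$$\epsilon':=G(r)+(1/\theta-m)r<\epsilon.$$
For $s\ge0$ we then have $G(s)\le G(r)+m(s-r)\le\epsilon'+(s-r)/\theta$. Therefore $J_{\theta g}\le\theta\epsilon'-r$ on bounded couplings.

Put $\eta:=\theta(\epsilon-\epsilon')/4$, take $a,b$ from Lemma III.2 for $f=\theta g$, and define
$$\psi(x,y):=a(x,y)-1+\int e^{\theta g-a-b}\,d\lambda(z|x).$$
Then $\psi$ is integrable and $\int(\psi+b)\,dP\le\theta\epsilon'-r+\eta$. Let $N$ be the $\mu\kappa$-null set on which this formula is infinite or the section of $K$ has positive $\lambda(x)$-measure. Since $\log s\le s-1$,
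$$\log\int e^{\theta g-b}\,d\lambda(z|x)\le\psi(x,y)\qquad\text{outside }N.$$

Take $\mathcal V:=(\psi;\eta;N)$ and $\mathcal S:=(b;\eta;\emptyset)$, and fix a $\mathcal V$-typical pair $(x^n,y^n)$. Under $\lambda^n(\cdot|x^n)$, almost surely no triple lies in $K$. If $(x^n,z^n)$ is $\mathcal S$-typical and the sample mean of $g$ exceeds $\epsilon$, then the sample mean of $\theta g-b$ exceeds $\theta\epsilon-\int b\,dP-\eta$. By Chernoff's bound, this has probability at most
$$\exp\Big\{n\Big(\int(\psi+b)\,dP+2\eta-\theta\epsilon\Big)\Big\}\le e^{-n(r+\eta)}.$$
Repeat the argument for $-g$, and take the greatest lower bounds of the resulting criteria.

2\) Replacing $g$ by $-g$ if necessary, choose a coupling $\rho$ with $I(\rho)\le r$, $g\rho\in\mathscr L^1(P)$ and $\int g\rho\,dP>\epsilon$. Replace it by $(\min\{\rho,k\})^{[t]}$, with $t$ small and then $k$ large. By Lemma III.1, we may now assume
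$$\rho\le C<\infty,\qquad I(\rho)<r,\qquad\int g\rho\,dP>\epsilon.$$

The encoder will use the time index as a substitute for $y$. Choose a measurable $\Phi:X\times[0,1)\to Y$ such that $\Phi(x,\xi)$ has law $\kappa(x)$ when $\xi$ is uniform. For $1\le i\le n$, put
$$\rho_{n,i}(x,z):=n\int_{(i-1)/n}^{i/n}\rho\big(x,\Phi(x,\xi),z\big)\,d\xi.$$
For $\mu$-a.e. $x$, all these functions are probability densities with respect to $\lambda(x)$. Set them equal to $1$ for the other $x$.

Generate independent triples $(\mathbf x_i,\xi_i,\mathbf z_i)$ as follows. The symbol $\mathbf x_i$ has law $\mu$, and $\xi_i$ is independent of it and uniform on $[(i-1)/n,i/n)$. Given these, $\mathbf z_i$ has density $\rho_{n,i}(\mathbf x_i,\cdot)$ with respect to $\lambda(\mathbf x_i)$. Put $\mathbf y_i:=\Phi(\mathbf x_i,\xi_i)$.

The average of the $n$ laws has density at most $C$ with respect to $d\mu(x)\,d\xi\,d\lambda(z|x)$. By Lebesgue's differentiation theorem, this density converges a.e. to $\rho(x,\Phi(x,\xi),z)$. Lemma A.1 shows that
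$$\frac1n\sum_if(\mathbf x_i,\mathbf y_i,\mathbf z_i)\to\int f\rho\,dP$$
in probability for every $f\in\mathscr L^1(P)$, and that any given null set is avoided. Since $\rho$ is a coupling, for all $\mathcal V,\mathcal S$ we obtain
$$\Pr\big\{(\mathbf x^n,\mathbf y^n)\in\mathcal T^{(n)}_{\mathcal V}(\mu\kappa),\ \mathbf z^n\in\mathcal E(\mathbf x^n,\mathbf y^n)\big\}\to1.\tag{4}$$

It remains to enforce domination. Given $(\mathbf x^n,\mathbf y^n)$, the density of $\mathbf z^n$ with respect to $\lambda^n$ is $\ell_n:=\prod_i\rho_{n,i}(x_i,z_i)$. By Jensen's inequality, $n^{-1}\log\ell_n$ has mean at most $I(\rho)$. Its variance is at most $n^{-1}\sup_{0<s\le C}s\log^2s$. Hence, for fixed $r'\in(I(\rho),r)$,
$$\Pr\{\ell_n\le e^{nr'}\}\to1.\tag{5}$$

Put $\ell_n':=\ell_n\mathbb 1\{\ell_n\le e^{nr'}\}$. Let $\lambda^{(n)}(\cdot|x^n)$ have density
$$\ell_n'+1-\int\ell_n'\,d\lambda^n(\cdot|x^n)$$
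with respect to $\lambda^n(\cdot|x^n)$. This density is at most $e^{nr'}+1\le e^{nr}$ for large $n$. For the remaining $n$, use $\lambda^n$. The failure probability of $\lambda^{(n)}$ is at least the probability that the events in (4) and (5) both occur, so it tends to one. ∎

**Corollary IV.2** (Optimal exponent). *Let $g\in\mathscr L^1(P)$. For all but at most two values of $\epsilon>0$, the criterion $\mathcal W=(g;\epsilon;K)$ satisfies*
$$\sup_{\mathcal V,\mathcal S}\ \liminf_{n\to\infty}-\frac1n\log P_e(\lambda^n;\mathcal V,\mathcal S,\mathcal W)=\inf\Big\{I(\rho):\Big|\int g(\rho-1)\,dP\Big|>\epsilon\Big\}.$$
*The infimum is over couplings with $g\rho\in\mathscr L^1(P)$, and $\inf\emptyset=\infty$.*

*Proof:* By Theorem IV.1, the left side lies between $\sup\{r:\Gamma_g(r)<\epsilon\}$ and $\inf\{r:\Gamma_g(r)>\epsilon\}$. The latter is the right side. The two bounds differ only if $\Gamma_g=\epsilon$ on an open interval.

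Now $\Gamma_g$ is the maximum of two nondecreasing concave functions, one for each sign of the deviation. In the exceptional case, one of them takes the value $\epsilon$ twice. Then $\epsilon$ is its supremum. ∎

We can now answer the question left open in [1].

**Theorem IV.3** (Characterization of test functions). *For $g\in\mathscr L^1(P)$, the following are equivalent.*

- *(a) The Markov lemma holds for $(g;\epsilon;K)$ for every $\epsilon>0$ and every $P$-null set $K$.*
- *(b) $\Gamma_g(r)<\infty$ for some $r>0$.*
- *(c) $\int|g|\rho\,dP<\infty$ for every coupling with $I(\rho)<\infty$.*
- *(d) There are $\delta>0$, $a\in\mathscr L^1(\mu\kappa)$ and $b\in\mathscr L^1(\mu\lambda)$ with $\int e^{\delta|g|-a-b}\,dP<\infty$.*

*If these conditions fail, then for every $\mathcal W=(g;\epsilon;K)$ some dominated family satisfies $P_e(\lambda^{(n)}_{\mathcal S};\mathcal V,\mathcal S,\mathcal W)\to1$ for all $\mathcal V$ and $\mathcal S$.*

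We call $g$ *admissible* when these conditions hold.

*Proof:* Suppose that (b) fails. Define $\lambda^{(n)}_{\mathcal S}$ by Theorem IV.1, part 2, with $r$ equal to the tolerance of $\mathcal S$. This family is dominated: for a given $r$, take $\mathcal S_0=(\emptyset;r;\emptyset)$. This proves the last assertion, and also (a)⇒(b).

(c)⇒(b): If $\Gamma_g(1)=\infty$, there are couplings $\rho_k$ with $I(\rho_k)\le1$ and $\int|g|\rho_k\,dP\ge2^k$. Then $\sum_{k\ge1}2^{-k}\rho_k$ violates (c).

(b)⇒(d): For $t\in[0,1]$, the coupling $1-t+t\rho$ has information at most $tI(\rho)$. Hence every bounded coupling satisfies
$$\Big|\int g(\rho-1)\,dP\Big|\le\Gamma_g(r)\max\{1,I(\rho)/r\}.$$
The functions $\rho\mathbb 1\{g>0\}$ and $\rho\mathbb 1\{g<0\}$ are subcouplings with information at most $I(\rho)+1$. Apply the last inequality to their completions and use (1). We obtain a constant $A\in(0,\infty)$ such that
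$$\int|g|\rho\,dP\le A\big(1+I(\rho)\big)\qquad\text{for all bounded couplings }\rho.\tag{6}$$
Lemma III.2, applied to $f=|g|/A$, gives (d).

(d)⇒(c) and (a): Put $h:=(\delta|g|-a-b)^+$. Then $\delta|g|\le a+b+h$, and $e^h$ is integrable. Therefore
$$\gamma_k:=\int\big[(a-k)^++(b-k)^++e^{(h-k)^+}-1\big]\,dP\to0\qquad(k\to\infty).$$
A coupling preserves the integrals of $(a-k)^+$ and $(b-k)^+$. Young's inequality $sv\le\varphi(s)+e^v-1$ therefore gives, for every coupling,
$$\int(\delta|g|-3k)^+\rho\,dP\le I(\rho)+\gamma_k.$$
This proves (c). Clipping $\delta g$ to $[-3k,3k]$ and using Pinsker's inequality, we also get
$$\delta\,\Gamma_g(r)\le3k\sqrt{2r}+r+2\gamma_k.$$
Thus $\Gamma_g(r)\to0$ as $r\to0$.

Choose $r>0$ with $\Gamma_g(r)<\epsilon$, and let $\mathcal V_1,\mathcal S_1,c$ be given by Theorem IV.1. For a dominated family, take $\mathcal S_0$ from Definition II.2 for this $r$. Each $\mathcal S\le\mathcal S_0\wedge\mathcal S_1$ admits a criterion $\mathcal U$ as in that definition. Regard $\mathcal U$ as a criterion on $X\times Y$, and put $\mathcal V:=\mathcal V_1\wedge\mathcal U$. The failure probability is then at most $2e^{-cn}\le e^{-cn/2}$ for large $n$. ∎

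**Remark IV.4.**

1. A function $f$ is log-exponential in the sense of [1] if $\log\int e^{\delta|f|}d\lambda(z|x)$ is $\mu\kappa$-integrable for some $\delta>0$. Condition (d) says exactly that *$(|g|-b')^+$ is log-exponential for some $b'\in\mathscr L^1(\mu\lambda)$*. In one direction, use that logarithm as $a$ and put $b=\delta b'$. In the other, assume $a\ge0$, put $b'=b/\delta$, and bound the logarithm by $a+\int e^{\delta|g|-a-b}d\lambda(z|x)$.

2. Admissibility is also necessary for the exponential conclusion of Definition II.3 when only the usual random coding encoder is considered. Suppose $I(\mathbf x;\mathbf z)<\infty$, and let $\nu$ be the law of $\mathbf z$. The first jointly typical word in an i.i.d. codebook, given that one exists, has law $\nu^n$ conditioned on $\mathcal T^{(n)}_{\mathcal S}(\mu\lambda|x^n)$. Let $\mathcal S$ have tolerance $\eta$ and contain the information density of $(\mathbf x,\mathbf z)$, together with its exceptional null set. The density $d\lambda^n/d\nu^n$ then varies by a factor at most $e^{2n\eta}$ on the typical set. So the conditioned law is at least $e^{-2n\eta}\lambda^n$ there. If $g$ is not admissible, Theorem IV.1 gives failure probability at least $e^{-3n\eta}$ for every $\mathcal V$ and all large $n$. No single $c>0$ can serve for all sufficiently fine $\mathcal S$.

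**Example IV.5** (Information densities). Suppose $I(\mathbf x;\mathbf z)<\infty$. Let $\jmath(x,z)$ and $\imath(y,z)$ be the information densities of $(\mathbf x,\mathbf z)$ and $(\mathbf y,\mathbf z)$. Both are integrable, by data processing. Since $P$ has density $e^{\jmath}$ with respect to $\mu\kappa\times\nu$, we have $\int e^{\imath-\jmath}dP\le1$. Also $\int e^{-\imath}dP\le1$. Hence $\int e^{|\imath|-\jmath^+}dP\le2$, and $\imath$ is admissible. The test function used for packing and covering thus needs no additional moment condition.

**Corollary IV.6** (Characterization of distributions). *Every $g\in\mathscr L^1(P)$ is admissible if and only if there is $m>0$ such that, for $\mu$-a.e. $x$, at least one of $\kappa(x),\lambda(x)$ is carried by atoms of mass at least $m$.*

*Proof:* Under the stated condition,
$$m|g|\le\int|g|\,d\lambda(z|x)+\int|g|\,d\kappa(y|x)\qquad P\text{-a.e.},$$
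which gives (d).

Suppose that the condition fails, and put $m:=4^{-k}$. By conditional independence, the event $\{\kappa(\{y\}|x)<m,\ \lambda(\{z\}|x)<m\}$ has positive probability. Choose refining finite partitions of $Y$ and of $Z$ that separate points. For almost every point of this event, sufficiently fine cells containing $y$ and $z$ have conditional masses in $(0,m)$.

There are only countably many pairs of cells. Hence there is a box $R_k=X_k\times Y_k\times Z_k$ with $P(R_k)>0$ such that $\kappa(Y_k|x)<m$ and $\lambda(Z_k|x)<m$ for all $x\in X_k$.

The function $\sigma_k:=4^k\mathbb 1_{R_k}$ is a subcoupling, and $I(\sigma_k)\le1+m^2\varphi(1/m)\le2$. Put
$$\sigma:=\sum_{k\ge1}2^{-k}\sigma_k,\qquad g:=\sum_{k\ge1}\frac{2^{-k}}{P(R_k)}\mathbb 1_{R_k}.$$
Then $I(\sigma)\le2$ and $\int g\,dP=1$, but $\int g\sigma\,dP=\infty$. By (1), the coupling $\sigma^{[1/2]}$ violates (c). ∎

In particular, the lemma can fail with $Y$ and $Z$ both binary. Take $\mu$ of full support on $\mathbb Z^+$ and $\kappa(x)=\lambda(x)=\mathrm{Bernoulli}(2^{-x})$.

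## V. Two Separated Encoders

Section IV takes the worst typical pair $(x^n,y^n)$. In distributed source coding, the source is memoryless and $y^n$ is itself produced by an encoder. We now treat that setting.

Let $X=X_1\times X_2$, and let $\mu$ have marginals $\mu_1,\mu_2$. Suppose that $\kappa$ depends only on $x_1$ and $\lambda$ only on $x_2$. The source $\mathbf x^n$ has law $\mu^n$. Encoders $\kappa^{(n)}\in\mathcal K(X_1^n;Y^n)$ and $\lambda^{(n)}\in\mathcal K(X_2^n;Z^n)$ act independently given the source. Their domination is measured against $\kappa^n$ and $\lambda^n$.

In this section $\mathcal V$ and $\mathcal S$ are criteria for $\mu_1\kappa$ and $\mu_2\lambda$. The encoders *fail* if $(\mathbf x_1^n,\mathbf y^n)$ is $\mathcal V$-typical and $(\mathbf x_2^n,\mathbf z^n)$ is $\mathcal S$-typical, but $(\mathbf x^n,\mathbf y^n,\mathbf z^n)$ is not $\mathcal W$-typical.

**Definition V.1** (Separated couplings). Let $(\Xi,\omega)$ be a standard Borel probability space, and put $Q:=\omega\times P$. A *separated coupling* is a pair of nonnegative measurable functions $p(\xi,x_1,y)$ and $q(\xi,x_2,z)$ such that, a.e.,
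$$\int p\,d\omega=\int p\,d\kappa(y|x_1)=1,\qquad\int q\,d\omega=\int q\,d\lambda(z|x_2)=1.$$
It is a *separated subcoupling* if these four integrals are at most $1$. Its *cost* is $\int(\varphi(p)+\varphi(q))\,dQ$.

Under the law $pqQ$, the variable $\xi$ is independent of the source, and the cost is $I(\mathbf y;\xi|\mathbf x_1)+I(\mathbf z;\xi|\mathbf x_2)$. If $X$ is a singleton, the cost lies between $I(\mathbf y,\mathbf z;\xi)$ and twice that quantity. The laws of $(\mathbf y,\mathbf z)$ obtainable at finite cost are then exactly the couplings with finite common information in the sense of Wyner [20].

The function $p$ is a (sub)coupling for $(\mu_1,\kappa,\omega)$ in the sense of Definition II.4. Lemma III.1 therefore applies to $p$, and likewise to $q$.

**Theorem V.2** (Two-encoder Markov lemma). *Let $g\in\mathscr L^1(P)$ be nonnegative, and let $\mathcal W=(g;\epsilon;K)$.*

1. *Suppose that $\int gpq\,dQ<\infty$ for every separated coupling of finite cost. For every $\delta\in(0,1)$ there are $r>0$, $\mathcal V$ and $\mathcal S$ such that, for all large $n$, every pair of $r$-dominated encoders fails with probability at most $\delta$.*
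2. *Otherwise, for every $r>0$ there are pairs of $r$-dominated encoders whose failure probability tends to one for all $\mathcal V$ and $\mathcal S$.*

*Proof:* 1\) Put $\eta:=\epsilon\delta/34$, $\chi(s):=s(1+\log^+s)$ and $H(p):=\int\chi(p)\,dQ$. The function $\chi$ is increasing and convex. It satisfies $\varphi\le1+\chi$, and $\chi(s)\le9\varphi(s)$ for $s\ge2$.

**(A bound for subcouplings)** We claim that there is $A\in(0,\infty)$ such that every bounded separated subcoupling satisfies
$$\int gpq\,dQ\le\eta+A\big(H(p)+H(q)\big).\tag{7}$$
It suffices to find $\gamma>0$ such that the left side is at most $\eta$ whenever $H(p)+H(q)\le\gamma$. Indeed, we can multiply $\omega$ by any $t\le1$ and put the remaining mass on a new point where $p=q=0$. This multiplies both $\int gpq\,dQ$ and $H(p)+H(q)$ by $t$, and gives (7) with $A=\eta/\gamma$.

Suppose that no such $\gamma$ exists. Choose successively bounded separated subcouplings $(p_j,q_j)$ with
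$$\int gp_jq_j\,dQ>\eta,\qquad H(p_j)+H(q_j)\le\gamma_j\le2^{-j},$$
and regard them as defined on the product of their spaces $\Xi_j$. Let $A_j$ be the set of $(\xi,x_1,y)$ where at least one of
$$p_j,\qquad\int p_j\,d\omega,\qquad\int p_j\,d\kappa$$
exceeds $2^{-j}$. Define $B_j$ in the same way from $q_j$. Then $Q(A_j\cup B_j)\le3\cdot2^j\gamma_j$. Since $gp_jq_j$ is integrable, the later numbers $\gamma_l$ can be chosen so small that its integral over $\bigcup_{l>j}(A_l\cup B_l)$ is at most $\eta/2$.

Obtain $\tilde p_j$ by setting $p_j$ to zero on $\bigcup_{l>j}A_l$, and obtain $\tilde q_j$ similarly. Put
$$p:=\tfrac12\sum_j\tilde p_j,\qquad q:=\tfrac12\sum_j\tilde q_j.$$
In each of the series $\sum_j\tilde p_j$, $\sum_j\int\tilde p_j\,d\omega$ and $\sum_j\int\tilde p_j\,d\kappa$, every term of index $l$ after the first nonzero term is at most $2^{-l}$. Hence $p$ is a subcoupling and $p\le\max\{1,\sup_jp_j\}$. It follows that $H(p)\le1+\sum_jH(p_j)<\infty$. The same holds for $q$. However,
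$$\int gpq\,dQ\ge\frac14\sum_j\int g\tilde p_j\tilde q_j\,dQ=\infty.$$
Completing $p$ and $q$ by (1) contradicts the hypothesis. This proves (7).

**(Construction of test functions)** Let $\mathcal D_M$ consist of the pairs of functions $u(x_1,y)$, $v(x_2,z)$ with values in $[0,M]$ such that $\int u\,d\kappa\le1$ and $\int v\,d\lambda\le1$ a.e. Put $\mathcal D:=\bigcup_{M\in\mathbb Z^+}\mathcal D_M$ and
$$R(u,v):=\int guv\,dP-A\big(H(u)+H(v)\big).$$
We claim that there are nonnegative functions $a(x_1,y)$ and $b(x_2,z)$ with
$$\int(a+b)\,dP\le2\eta,\qquad R(u,v)\le2\eta+\int(au+bv)\,dP\quad\text{on }\mathcal D.\tag{8}$$

Let $\mathcal C_M$ be the closed convex hull of the points $(u,v,R(u,v))$, for $(u,v)\in\mathcal D_M$, in $L^2(\mu_1\kappa)\times L^2(\mu_2\lambda)\times\mathbb R$. It is bounded, hence weakly compact.

Every $(\bar u,\bar v,s)\in\mathcal C_M$ with $\bar u,\bar v\le1$ satisfies $s\le\eta$. To see this, approximate it by finite convex combinations $\sum_jw_j(u_j,v_j,R(u_j,v_j))$. Divide each $u_j$ by $\max\{1,\sum_lw_lu_l\}$, and treat each $v_j$ likewise. The divisors tend to $1$ in probability. Since $u_j,v_j\le M$ and $g$ is integrable, $\sum_jw_jR(u_j,v_j)$ changes by an amount tending to zero. The modified functions form a separated subcoupling with $\omega=(w_j)$, so (7) gives $s\le\eta$.

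Apply the minimax theorem to
$$s+\int\big[a(1-\bar u)+b(1-\bar v)\big]\,dP,$$
maximized over $\mathcal C_M$ and minimized over nonnegative $a,b\in L^2$. By the preceding paragraph, its value is at most $\eta$. Hence there are $a_M,b_M\ge0$ with
$$R(u,v)+\int(a_M+b_M)\,dP\le2\eta+\int(a_Mu+b_Mv)\,dP\quad\text{on }\mathcal D_M.\tag{9}$$
Taking $u=v=0$ gives $\int(a_M+b_M)\,dP\le2\eta$. By Komlós' theorem, the Cesàro means of a subsequence converge a.e. to a pair $(a,b)$. Fatou's lemma gives the first part of (8).

Now fix $(u,v)\in\mathcal D_M$. Discard the terms of index below $M$ from the Cesàro means, which does not change their limits. By Egorov's theorem, the two means converge uniformly on sets $E,E'$ of measure arbitrarily close to one. Apply (9) to $(u\mathbb 1_E,v\mathbb 1_{E'})$, average, and pass to the limit. This gives
$$R(u\mathbb 1_E,v\mathbb 1_{E'})\le2\eta+\int(au+bv)\,dP.$$
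Letting the measures of $E,E'$ tend to one proves (8).

**(Analysis of the failure probability)** Choose $k\ge1$ such that $g_k:=g\mathbb 1\{g>k\}$ has integral at most $\eta$. Put
$$a':=a+2\mathrm E_P[g_k|x_1,y],\qquad b':=b+2\mathrm E_P[g_k|x_2,z].$$
Then $\int(a'+b')\,dP\le6\eta$. Write $u^\circ:=u\mathbb 1\{u>2\}$. Since $uv\le2u+2v+u^\circ v^\circ$, (8) gives
$$\int g_kuv\,dP\le2\eta+\int(a'u+b'v)\,dP+A\big(H(u^\circ)+H(v^\circ)\big)\quad\text{on }\mathcal D.\tag{10}$$
Take
$$\mathcal V:=(a';\eta;\emptyset),\qquad\mathcal S:=(b';\eta;\emptyset),\qquad0<r<\min\Big\{\frac{\eta}{18A},\frac{\epsilon^2}{9k^2}\Big\}.$$

Let $f(x_1^n,y^n)\le e^{nr}$ be the density of the first encoder with respect to $\kappa^n$. Fix $i$ and the source symbols at all other times. Let $\hat u_i(x_{1i},y_i)$ be the integral of $f$ against $\prod_{j\ne i}d\kappa(y_j|x_{1j})$. Let $u_i\le\hat u_i$ be the same integral restricted to $\mathcal V$-typical pairs. Define $v_i$ from the second encoder and $\mathcal S$ in the same way. Then $(u_i,v_i)\in\mathcal D$ almost surely.

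Let $T$ be the event that both pairs are typical. The source is memoryless and the encoders act independently, so
$$\mathrm E\big[\mathbb 1_T\,g_k(\mathbf x_i,\mathbf y_i,\mathbf z_i)\big]=\mathrm E\int g_ku_iv_i\,dP.$$
The definition of $\mathcal V$ gives
$$\frac1n\sum_i\mathrm E\int a'u_i\,dP\le\int a'\,dP+\eta.$$
Divergence from a product measure is superadditive over coordinates. Therefore
$$\sum_i\mathrm E\,H(u_i^\circ)\le9\sum_i\mathrm E\int\varphi(\hat u_i)\,dP\le9\,\mathrm E\,D\big(\kappa^{(n)}(\mathbf x_1^n)\,\big\|\,\kappa^n(\mathbf x_1^n)\big)\le9nr.$$
The corresponding bounds hold for $v_i$. Substituting in (10),
$$\mathrm E\Big[\mathbb 1_T\,\frac1n\sum_ig_k(\mathbf x_i,\mathbf y_i,\mathbf z_i)\Big]\le10\eta+18Ar\le11\eta.$$
Thus the probability that $T$ occurs and the sample mean of $g_k$ exceeds $\epsilon/3$ is at most $33\delta/34$.

The joint law of all sequences is at most $e^{2nr}P^n$, so $K$ is avoided almost surely. By Hoeffding's inequality, the sample mean of $g-g_k\in[0,k]$ differs from its $P$-mean by more than $\epsilon/3$ with probability at most
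$$2\exp\{2nr-2n\epsilon^2/(9k^2)\}\to0.$$
Since $\int g_k\,dP\le\epsilon/3$, failure implies one of these two events. This proves part 1.

2\) Take a separated coupling of finite cost with $\int gpq\,dQ=\infty$. Multiply $\omega$ by a small $t>0$, and put the remaining mass on a new point where $p=q=1$. This brings the cost below $r$ and leaves the integral infinite.

Next, truncate $p,q$ at a large level and complete them with parameter $1/2$. By Lemma III.1, we get a bounded separated coupling of cost below $r$ with $\int gpq\,dQ>\int g\,dP+\epsilon$. Since $\omega$ is an image of Lebesgue measure, we may take $\Xi=[0,1)$.

Let $p_{n,i},q_{n,i}$ be the averages of $p,q$ over $\xi\in[(i-1)/n,i/n)$. At time $i$, let the encoders use these densities with respect to $\kappa$ and $\lambda$. The resulting triples are independent. The density of their average law with respect to $P$ is uniformly bounded and converges a.e. to the coupling $\int pq\,d\xi$. By Lemma A.1, the encoders fail with probability tending to one for all $\mathcal V,\mathcal S$.

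The argument for (5) applies to each encoder's likelihood ratio. Truncating the two ratios as in Theorem IV.1 makes both encoders $r$-dominated and loses only a vanishing amount of failure probability. ∎

**Example V.3** (The two conditions differ). Let $X$ be a singleton. Let $\mathbf y,\mathbf z$ be independent and uniform on $\prod_{k\ge1}\mathbb F_{2^k}^{\,4k^3}$, with components $y_k,z_k$. Put
$$\iota_k:=\mathbb 1\{\langle y_k,z_k\rangle=1\},\qquad g:=\sum_kk^2\iota_k.$$
Since $\int\iota_k\,dP\le2^{-k}$, the function $g$ is integrable.

The function $\sigma_k:=2^k\iota_k$ is a subcoupling with $I(\sigma_k)\le1+k\log2$ and $\int g\sigma_k\,dP\ge k^2/2$. Mix these subcouplings with weights proportional to $k^{-3}$, and complete the mixture by (1). The result violates Theorem IV.3(c), so $g$ is not admissible.

For two encoders we use the standard character sum bound for inner products, as in [21]. Let $u,v$ be probability densities on $Y,Z$, and put $L:=2^{k^4}$. Let $u',v'$ be their marginal densities on the $k$th factor, set to zero where they exceed $L$. By convexity of $\chi$, the total mass removed is at most $(H(u)+H(v))/\log L$. Also $\|u'\|_2\|v'\|_2\le L$.

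For a nontrivial additive character $\psi$ of $\mathbb F_{2^k}$, orthogonality shows that the kernel $\psi(\langle y_k,z_k\rangle)$ has operator norm $L^{-2}$ under the uniform probability measure. Expanding $\iota_k$ in characters gives
$$\int\iota_kuv\,dP\le2^{-k}+L^{-1}+\frac{H(u)+H(v)}{k^4\log2}.$$
Hence $\int guv\,dP\le C(1+H(u)+H(v))$ for a constant $C$. Integrating over $\xi$ verifies the hypothesis of Theorem V.2, part 1.

## VI. The Gaussian Case

Section VII of [1] develops a separate theory for Gaussian measures and test functions of quadratic growth. Theorem IV.3 removes both restrictions from the Markov lemma. Let $P$ be any Markov chain law on Euclidean spaces with a finite moment of order $s>0$. Every $g$ with $|g|\le C(1+\|(x,y,z)\|^s)$ is bounded by a sum of integrable functions of $(x,y)$ and $(x,z)$, and is therefore admissible.

Some restriction remains necessary even for Gaussian measures.

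**Proposition VI.1** (Gaussian counterexamples). *Let $X$ be a singleton, and let $\mathbf y,\mathbf z$ be independent standard Gaussian variables.*

1. *For $0<\theta<1$, the function $g=e^{\theta yz}$ is integrable. If $\theta<1/2$, it is admissible and Theorem V.2, part 1, applies. If $\theta\ge1/2$, it is not admissible and Theorem V.2, part 2, applies.*
2. *Let $\mathbf w$ be any integrable random variable with $\mathrm Ee^{\delta|\mathbf w|}=\infty$ for all $\delta>0$. Some test function with the same distribution as $\mathbf w$ is not admissible.*

Exponential integrability implies Theorem IV.3(d). By the second part, *no weaker assumption on the distribution of $g$ alone suffices*. In particular, finiteness of all moments does not.

*Proof:* 1\) We have $\int g\,dP=(1-\theta^2)^{-1/2}$. For $\theta<1/2$, both terms in the bound $g\le e^{\theta y^2}+e^{\theta z^2}$ are integrable. So $g$ is integrable under every coupling.

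Let $\theta\ge1/2$. Partition $\mathbb R$ into $A_{-1}:=(-\infty,0)$ and $A_j:=[\sqrt j,\sqrt{j+1})$ for $j\ge0$. Let $\omega_j$ be the Gaussian measure of $A_j$. Put
$$p(j,y):=\mathbb 1_{A_j}(y)/\omega_j,\qquad q(j,z):=\mathbb 1_{A_j}(z)/\omega_j.$$
This separated coupling has cost $2\sum_j\omega_j\log(1/\omega_j)$, which is finite because $\omega_j\le e^{-j/2}$. The coupling $\rho:=\sum_j\omega_j\,p(j,\cdot)\,q(j,\cdot)$ has information equal to half that cost. Yet
$$\int g\rho\,dP\ge\sum_{j\ge0}\omega_je^{j/2}\ge e^{-1/2}\,\mathrm E\big[e^{\mathbf y^2/2}\,\mathbb 1\{\mathbf y\ge0\}\big]=\infty.$$

2\) Let $F$ be the Gaussian distribution function, and put $T:=F(y)-F(z)\bmod1$. Then $T$ is uniform on $[0,1)$ and independent of each of $\mathbf y,\mathbf z$ separately. Put $g:=h\circ T$, where $h$ is the quantile function of $\mathbf w$.

For every probability density $u$ on $[0,1)$, the function $u\circ T$ is a coupling with information $\int u\log u$. Suppose that $g$ is admissible. Apply (6) with $u$ proportional to $e^{\min\{|h|,k\}/A}$. This gives
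$$\log\int_0^1e^{\min\{|h|,k\}/A}\le1\qquad\text{for all }k.$$
Hence $\mathrm Ee^{|\mathbf w|/A}\le e$, a contradiction. ∎

## VII. Conclusion

On standard Borel alphabets, the Markov lemma of [1] extends precisely to the test functions that remain integrable under couplings of finite conditional mutual information. The critical tolerance is $\Gamma_g(r)$, and below it no typicality criteria on the pairs can protect against all $r$-dominated encoders. For two separated encoders and nonnegative test functions, separated couplings of finite cost play the corresponding role in deciding validity.

We have not treated the boundary $\epsilon=\Gamma_g(r)$. For two encoders, we have not determined a decay rate for the failure probability or characterized the test functions that take both signs.

## Appendix

The proofs use the following standard theorems.

- **Komlós' theorem** [22]. An $L^1$-bounded sequence on a probability space has a subsequence whose Cesàro means converge a.e. to an integrable function. The subsequence can be chosen so that the Cesàro means of every further subsequence have the same limit.
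- **Fenchel–Moreau theorem** [23]. A proper, convex, lower semicontinuous function on a Banach space equals its biconjugate.
- **Minimax theorem** [24]. Consider a real function on a product of convex subsets of topological vector spaces, affine and continuous in each variable separately. If the first set is compact, the supremum over the first set and the infimum over the second can be exchanged.
- **Randomization** [25, Lemma 3.22]. A probability kernel into a standard Borel space can be realized by a measurable function of its input and an independent uniform variable.

**Lemma A.1** (Weak law for triangular arrays). *For each $n$, let $\mathbf w_1,\dots,\mathbf w_n$ be independent. Suppose that the average of their laws has density $\rho_n\le C$ with respect to a fixed probability measure $Q$, and that $\rho_n\to\rho$ a.e. Then, for every $f\in\mathscr L^1(Q)$,*
$$\frac1n\sum_if(\mathbf w_i)\to\int f\rho\,dQ\qquad\text{in probability}.$$
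*Moreover, almost surely no $\mathbf w_i$ lies in a given $Q$-null set.*

*Proof:* Write $f=f'+f''$, with $f'$ bounded and $\|f''\|_1\le\delta$. The centered sample mean of $f'$ has variance at most $\|f'\|_\infty^2/n$. The centered sample mean of $f''$ has $L^1$ norm at most $2C\delta$. Finally, $\int f\rho_n\,dQ\to\int f\rho\,dQ$ by dominated convergence. Since $\delta$ is arbitrary, the limit follows. The last assertion holds because each law is absolutely continuous with respect to $Q$. ∎
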